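# The Resolution Limit of Dirichlet-Multinomial Network Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirichlet-multinomial network fusion (DMNet) clusters overdispersed count vectors by penalizing differences between individual log-parameters over a network. Its multinomial approximation, DMNet++, ignores overdispersion for the sake of convexity. We ask whether the exact problem, solved to global optimality, clusters at least as well as its approximation. It does not, and deeper sampling makes it worse. Let $\nu$ be the average count per category. On a network whose Cheeger constant is large compared with $1/\log\nu$, the DMNet path jumps directly from interpolating almost every sample to a single cluster. On an arbitrary network, a balanced partition into overdispersed clusters can be returned only if its cut weight per node is $O(1/\log\nu)$. We show that this order is attained, locate the jump by an explicit cut formula, and obtain the sharp recovery threshold for two clusters. In contrast, DMNet++, a local minimizer of DMNet, and DMNet with capped precision all achieve exact recovery at a constant cut weight. Our constants do not depend on the number of samples or categories.

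*Keywords:* Convex clustering; Exact recovery; Group $L_1$ fusion; Nonconvex optimization; Overdispersion; Phase transition

## 1 Introduction

Fusion methods assign a parameter to each sample and form clusters by penalizing the differences between parameters (Hocking et al., 2011; Hallac, Leskovec, and Boyd, 2015). They are well understood when the loss is convex. For squared error, the solution path is continuous (Chi and Lange, 2015) and passes through the true partition under suitable conditions (Sun, Toh, and Yuan, 2021), although it can fail to separate nearby groups (Dunlap and Mourrat, 2021). Recovery guarantees were extended to smooth, strictly convex losses by Yagishita and Gotoh (2024), and to general convex losses on complete graphs by Shahriari-Mehr et al. (2026).

Overdispersed counts lead outside this theory. Zhao, Zhang, and Lin (2023) proposed DMNet, which combines the Dirichlet-multinomial (DM) likelihood with a fusion penalty over a network. Since the problem is nonconvex, they also introduced convex approximations, and developed error bounds for the multinomial one, DMNet++. The methods clustered almost identically in their experiments. It is tempting to regard DMNet as the ideal procedure and DMNet++ as a computational compromise. This raises a question that seems not to have been asked: *if DMNet could be solved exactly, would it cluster at least as well as its approximation?*

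We show that the answer is negative and determine where the exact method breaks down. A DM distribution can concentrate on a single observed composition by sending its precision to infinity. With $p$ categories and about $\nu$ counts per category, this gains about $\frac12(p-1)\log\nu$ in log-likelihood per sample. The penalty does not react when all precisions grow together. It must therefore be of order $\log\nu$ to prevent interpolation, and a penalty that strong also merges the true clusters unless they are almost disconnected.

Degeneracy caused by a free scale parameter is classical. It occurs in normal mixtures (Kiefer and Wolfowitz, 1956), where constraints are a standard remedy (Hathaway, 1985). Related nonconvexity arises in penalized regression with unknown variance (Städler, Bühlmann, and van de Geer, 2010), and Wong-Toi et al. (2025) study variance collapse in regularized mean–variance regression. Unlike the normal likelihood, the DM likelihood is bounded. The outcome therefore depends on a competition between sampling depth and network geometry, which we resolve. To our knowledge, these are the first results on the global solutions of DMNet. The main tool is a dimension-free merging inequality that yields exact fusion without convexity.

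Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are given in the Appendix.

## 2 Model and Methodology

### 2.1 DMNet and DMNet++

Sample $i\in V=\{1,\dots,n\}$ consists of counts $y_i=(y_{i1},\dots,y_{ip})$, $p\ge2$, with total $N_i$ and proportions $q_i=y_i/N_i$. For $\alpha\in(0,\infty)^p$ with precision $\alpha^+=\sum_j\alpha_j$, the DM density is
$$
f(y_i;\alpha)=\frac{N_i!}{\prod_jy_{ij}!}\,\frac{\Gamma(\alpha^+)}{\Gamma(\alpha^++N_i)}\prod_{j=1}^p\frac{\Gamma(\alpha_j+y_{ij})}{\Gamma(\alpha_j)}.
$$
Let $G=(V,E)$ be a connected network with positive edge weights $w_{il}$. Functions of vectors act entrywise. For $\lambda>0$, DMNet minimizes
$$
-\frac1n\sum_{i=1}^n\log f(y_i;e^{\theta_i})+\lambda\sum_{(i,l)\in E}w_{il}\|\theta_i-\theta_l\|_2 \tag{1}
$$
over $\theta\in\mathbb R^{np}$. Samples with equal $\theta_i$ form a cluster. We write $\alpha_i=e^{\theta_i}$ and $\pi_i=\alpha_i/\alpha_i^+$. DMNet++ replaces $f(y_i;\alpha_i)$ by the multinomial density $f^M(y_i;\pi_i)$.

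### 2.2 Normalization

By rescaling $\lambda$, we may assume that all weighted degrees are at most one. For $v\in\mathbb R^p$, let $\langle v\rangle=p^{-1}\sum_jv_j$ and $\|v\|=\langle v^2\rangle^{1/2}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ keep their usual meaning. Put
$$
\nu=\min_i N_i/p,\qquad L=\log\nu,\qquad \kappa=\frac{p-1}{2p},\qquad \mu=\frac{n\lambda}{\sqrt p}.
$$
Then (1) is equivalent to minimizing
$$
F(\theta)=\bar d(\theta)+\mu r(\theta),\qquad \bar d(\theta)=\frac1n\sum_id_i(\theta_i),\qquad r(\theta)=\frac1n\sum_{(i,l)\in E}w_{il}\|\theta_i-\theta_l\|, \tag{2}
$$
where $d_i(\theta_i)=p^{-1}\log\{f^M(y_i;q_i)/f(y_i;e^{\theta_i})\}\ge0$. The infimum need not be attained. A statement about *near-minimizers* refers to all $\theta$ with $F(\theta)$ sufficiently close to $\inf F$, and hence includes all global minimizers.

Consider a partition of $V$ into blocks $V_1,\dots,V_K$ of sizes $n_k$. Let $r_k$ be the part of $r$ contributed by edges inside $V_k$, and let $w(U,U')$ be the total weight between disjoint sets $U$ and $U'$. Define
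$$
\phi=\min_k\min_{\substack{U\subset V_k\\0<|U|\le n_k/2}}\frac{w(U,V_k\setminus U)}{|U|},\qquad
\chi=\frac1n\sum_{k<k'}w(V_k,V_{k'}),\qquad
\varepsilon=\max_k\max_{i\in V_k}w(\{i\},V\setminus V_k).
$$
These are the smallest Cheeger constant of a block, the cut weight per node, and the largest cut weight at one node.

We say that $\theta$ *$\delta$-shatters* a set $U$ if $\|\pi_i-q_i\|_1\le\delta$ for at least $(1-\delta)|U|$ samples in $U$. If the $q_i$ are more than $2\delta$ apart in $\|\cdot\|_1$, then $U$ is split into at least $(1-\delta)|U|$ clusters.

## 3 Theory

### 3.1 Conditions

Let $z_i=pq_i$, $x_i=\log\{(1+y_i)/\nu\}$, and $\tilde x_i=x_i-\langle x_i\rangle$. Thus $\tilde x_i$ is the centered log-ratio transform with pseudocount one. Fix $B\ge1$.

**Condition 1.** *Every category is observed in some sample, and $N_i\le Bp\nu$ and $\langle z_i^4+x_i^4\rangle\le B$ for all $i$.*

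**Condition 2.** *For all $k$, $n_k\ge n/B$ and $\rho_k:=r_k(\tilde x)\ge1/B$.*

**Condition 3.** *Let $\bar z_k$ be the $N_i$-weighted mean of $z_i$ over $V_k$, and $m_k$ the mean of $\log\{(1+y_i)/N_i\}$ over $V_k$. For $k\ne k'$, $\|\bar z_k-\bar z_{k'}\|\ge1/B$ and $\|m_k-m_{k'}\|\ge1/B$.*

Condition 1 permits zeros and unequal totals. The bound on $\rho_k$ expresses overdispersion: neighbors in the same block have different proportions even when deeply sampled. Condition 3 separates the blocks. The conditions are deterministic, so the weights may depend on the data. They hold in the usual generative model.

**Proposition 1.** *Let the $y_i$ be independent and DM with parameter $\alpha^{(k)}$ on $V_k$. Suppose that the $\alpha^{(k)}$ have entries in $[1/B_0,B_0]$, a common precision, and pairwise distances at least $1/B_0$ in $\|\cdot\|$. Suppose also that $N_i\le B_0p\nu$, and that each block has size and internal edge weight at least $n/B_0$. Let $n,p,\nu\to\infty$ with $\log n\asymp\log p$. Then, for some $B$ depending only on $B_0$, with probability tending to one Conditions 1–3 hold and $\|q_i-q_l\|_1\ge1/B$ for all $i\neq l$.*

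From now on, $c$ and $C$ denote positive constants that depend only on $B$ and may change between occurrences. We always assume $\nu\ge C$.

### 3.2 An All-or-Nothing Solution Path

In the first result $K=1$, so $\phi$ is the Cheeger constant of the whole network. The data may have any cluster structure.

**Theorem 1.** *Assume Conditions 1 and 2 with $K=1$, and suppose that $\delta:=C/(\phi L)<1$. There exists $\mu_c\in[cL,CL]$ with the following properties.*

*(a) If $\mu>\mu_c$, global minimizers exist. Each has a single cluster, with precision at most $Cp$.*

*(b) If $\mu<\mu_c$, every near-minimizer satisfies $\|\pi_i-q_i\|_1\le\delta$ and $\alpha_i^+\ge p\nu^c$ for at least $(1-\delta)n$ samples.*

*At $\mu=\mu_c$, every global minimizer has one of these two forms.*

In the setting of Proposition 1 with $\phi L\to\infty$, every global minimizer therefore has either one cluster or $n-o(n)$ clusters. No rule for selecting $\lambda$ can avoid this. For a fixed network, both phases can be described completely.

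**Corollary 1.** *Fix $n\ge2$, $p$, and $G$. Let the $N_i$ tend to infinity at the same order, and let the $q_i$ converge to distinct vectors with positive entries. For large $\nu$ there is a value*
$$
\lambda_c=\{1+o(1)\}\,\frac{(p-1)\log\nu}{2\sum_{(i,l)\in E}w_{il}\|\tilde x_i-\tilde x_l\|_2}
$$
*such that DMNet returns one cluster for $\lambda>\lambda_c$ and has no minimizer for $\lambda<\lambda_c$. In the latter case, along every minimizing sequence all precisions diverge and the $\pi_i$ converge to the DMNet++ proportions at the same $\lambda$, which are pairwise distinct.*

### 3.3 The Resolution Limit

The next result requires no expansion of the network.

**Theorem 2.** *Assume Condition 1. If, for some $\lambda$, the clusters of a global minimizer of DMNet form a partition satisfying Condition 2, then that partition has $\chi\le C/\log\nu$.*

Borrowing a term from Fortunato and Barthélemy (2007), we call this the resolution limit of DMNet. The following result shows that its order is exact and that three closely related procedures escape it.

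**Theorem 3.** *Assume Conditions 1–3 with $K\ge2$, $\phi\ge1/B$, and $\varepsilon\le c$. In each of the following cases, the indicated minimizers exist and their clusters are exactly $V_1,\dots,V_K$:*

*(a) every global minimizer of DMNet, if $CL\le\mu\le c/\chi$;*

*(b) some local minimizer of DMNet, if $C\le\mu\le c/\chi$;*

*(c) every global minimizer of DMNet subject to $\max_i\alpha_i^+\le p\bar a$, if $\bar a\ge C$ and $C\log\bar a\le\mu\le c/\chi$;*

*(d) every minimizer of DMNet++, if $C\nu\le\mu\le c\nu/\chi$.*

For example, take the data of Proposition 1 on a stochastic block model with equal blocks and expected degrees much larger than $\log n$. Let the ratio of between-block to within-block edge probabilities be a small positive constant. With high probability, $\phi$ is bounded below and both $\chi$ and $\varepsilon$ are of the order of this ratio. DMNet++ then recovers the blocks for all large $\nu$. DMNet fails for every $\lambda$ once $\log\nu>C/\chi$, although the correct partition survives as a local minimizer.

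### 3.4 The Sharp Threshold

For a union of blocks $W$, define
$$
Q(W)=n\sum_{k:V_k\subset W}\rho_k+L\,w(W,V\setminus W),\qquad
\mu^*=\max_{W\ne\emptyset}\frac{\kappa L|W|}{Q(W)}. \tag{3}
$$
The numerator is the likelihood gained by interpolating the samples in $W$. The denominator is the penalty for their variation, plus the penalty for the jump in log-precision across the boundary of $W$.

**Theorem 4.** *Consider a sequence of problems satisfying Conditions 1 and 2 with $B$ fixed, $\phi\ge1/B$, $\varepsilon\to0$, and $\nu\to\infty$. The values of $n$ and $p$ may vary arbitrarily. For each $\eta\in(0,1)$, the following hold eventually.*

*(a) If $\mu\ge(1+\eta)\mu^*$, global minimizers exist and are constant on every block.*

*(b) If $\mu\le(1-\eta)\mu^*$, every near-minimizer $C/(\eta L)$-shatters some block.*

For $K=2$, let $F_0$ be the infimum of $\bar d$ over parameters with a single cluster, and put
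$$
\tau=\sup\frac{F_0-\bar d(\theta)}{\|\theta^{(1)}-\theta^{(2)}\|},
$$
where $\theta$ takes distinct values $\theta^{(1)}$ on $V_1$ and $\theta^{(2)}$ on $V_2$. This measure of signal strength does not depend on the network.

**Corollary 2.** *In the setting of Theorem 4, let $K=2$ and assume Condition 3. Then $c\le\tau\le C$, and the following hold eventually. If $\chi\mu^*\le(1-\eta)\tau$, then for some $\lambda$ global minimizers exist and all have clusters $V_1,V_2$. If $\chi\mu^*\ge(1+\eta)\tau$, no global minimizer has these clusters for any $\lambda$.*

When $\rho_1/n_1=\rho_2/n_2$, the maximum in (3) is attained at $W=V$, and the threshold becomes
$$
\chi\log\nu=\frac{2p}{p-1}\,(\rho_1+\rho_2)\,\tau .
$$

## 4 Discussion

For deeply sampled counts, the multinomial approximation is statistically safer than exact maximization of the penalized DM likelihood. Any success of DMNet beyond the resolution limit must come from an algorithm that stops short of the global optimum. If the DM likelihood is wanted, Theorem 3(c) gives a simple repair: a cap on the precision replaces $\log\nu$ by $\log\bar a$.

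These results do not contradict the experiments of Zhao, Zhang, and Lin (2023), which use a local algorithm and short documents with $\nu<1$. Our regime is closer to sequencing data aggregated to a moderate number of taxa. We have not optimized the constants, and the sharp threshold is asymptotic in $\log\nu$. The size of the effect at moderate depth remains to be determined.

## A Proofs

### A.1 The Loss of One Sample

We drop the sample index. For $\vartheta\in\mathbb R^p$, write $\alpha=e^\vartheta$, $A=\alpha^+$, $a=A/p$, $\pi=\alpha/A$, and $\pi'=(\alpha+y)/(A+N)$. Let $u_\pm=\max(\pm u,0)$, and let $\psi$ be the digamma function. The *level*
$$
t(\vartheta)=\langle\log(1+\alpha)\rangle
$$
is 1-Lipschitz in $\|\cdot\|$, and $a\ge e^t-1$ by Jensen's inequality.

Put $\Lambda(u)=\log\Gamma(u)-u\log u+u$ and $\sigma(u,y)=\Lambda(u)-\Lambda(u+y)$. Substitution in the DM density gives $d=J+S$, where
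$$
pJ=A\,\mathrm{KL}(\pi\|\pi')+N\,\mathrm{KL}(q\|\pi'),\qquad pS=\sum_j\sigma(\alpha_j,y_j)-\sigma(A,N).
$$
Differentiation gives $J'_j:=p\,\partial J/\partial\vartheta_j=\alpha_j\log(\pi_j/\pi_j')$.

**Lemma 1.** *Under Condition 1, the following hold.*

*(a) $J\ge\frac14\min(a,\nu)\|\pi-q\|_1^2$, and $|S(\vartheta)-S(\tilde\vartheta)|\le\langle|\vartheta-\tilde\vartheta|\rangle$.*

*(b) $S\ge\kappa(L-t)_++\frac12\langle\vartheta_-I(y\ge1)\rangle-C$.*

*(c) $J\le2+\langle\alpha(\log\alpha+\log 2B-x)\rangle$. Moreover, $d(0)\le\kappa L+C$ and $d(\tilde x+L)\le C$.*

*(d) $J'_j\le\alpha_j\{\log(1+\alpha_j)+\log(1+1/a)+\log B+|x_j|\}$. If $a\le\nu$, then $J'_j\ge\alpha_j/2-az_j$.*

*(e) If $t\le T$, then $\min(a,\nu)\le C_T(1+J)$, where $C_T$ depends only on $B$ and $T$.*

*Proof.* (a) Pinsker's inequality gives $pJ\ge AN\|\pi-q\|_1^2/\{2(A+N)\}$. The function $g(u)=-\Lambda'(u)=\log u-\psi(u)$ is decreasing, with $0<g(u)<1/u$. Hence
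$$
\frac{\partial\sigma(u,y)}{\partial\log u}=u\{g(u+y)-g(u)\}\in[-1,0], \tag{4}
$$
and every partial derivative of $pS$ lies in $[-1,1]$.

(b) Uniformly in $u>0$, $\Lambda(u)=-\log u+\frac12\log(1+u)+O(1)$. For integers $y\ge0$, it follows that
$$
\sigma(u,y)=(\log u)_-I(y\ge1)+\tfrac12\log\{1+y/(1+u)\}+O(1). \tag{5}
$$
The fraction of zero counts is at most $B/L^4<1/2$, so at least two counts are positive. Since $(\log A)_-\le(\vartheta_j)_-$ for every $j$, the first terms in (5) contribute at least $\frac12\sum_j(\vartheta_j)_-I(y_j\ge1)$ to $pS$.

For the second terms, let $j_0$ maximize $\alpha_j$. The term for $j_0$ minus the term for $(A,N)$ is at least $\frac12\log\{(1+y_{j_0})/(1+N)\}\ge-Cp$. Every other term is at least $\frac12\{L+x_j-\log(1+\alpha_j)\}_+$. Finally, $\sum_{j\ne j_0}\log(1+\alpha_j)\le(p-1)t$.

(c) The vector $\pi'$ minimizes $A\,\mathrm{KL}(\pi\|\cdot)+N\,\mathrm{KL}(q\|\cdot)$. Replace it by $\hat q=(1+y)/(N+p)$. We have $N\,\mathrm{KL}(q\|\hat q)\le p$, $\pi_j/\hat q_j\le2B\alpha_je^{-x_j}/a$, and $-a\log a\le1$, which give the first bound. Together with (5), it yields $d(0)\le\kappa L+C$. At $\vartheta=\tilde x+L$ we have $\pi=\hat q$, so $J\le1$, while $S\le C$ by (5).

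(d) The upper bound follows from $\alpha_j/(\alpha_j+y_j)\le(1+\alpha_j)/(1+y_j)$ and $N/A\le B\nu/a$. For the lower bound, $\log u\ge1-1/u$ gives
$$
J'_j\ge A(\pi_j-\pi'_j)=\frac{N}{A+N}(\alpha_j-az_j). \tag{6}
$$

(e) The set $\{j:\log(1+\alpha_j)>16BT\}$ contains at most $p/(16B)$ indices, so its $q$-mass is at most $1/4$ by the Cauchy–Schwarz inequality. If $a\ge4e^{16BT}$, its $\pi$-mass is at least $3/4$. In that case $\|\pi-q\|_1\ge1$, and (a) applies. ∎

Below, $J_i,t_i,a_i$ are evaluated at $\theta_i$ unless an argument is shown. We write $\bar J,\bar t$ for averages over $V$, and $\bar t_k$ for the average of $t_i$ over $V_k$.

### A.2 Merging and Shattering

The following lemma is our substitute for convexity. The truncation by $\beta$ makes it independent of $p$.

**Lemma 2.** *Assume Condition 1. Let $(U_k)$ partition $V$, with $|U_k|\ge n/B$. Suppose that $\bar J+\bar t\le C_0$ and*
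$$
v:=\frac1n\sum_k\frac1{|U_k|}\sum_{i,l\in U_k}\|\theta_i-\theta_l\|\le\frac1{16B}.
$$
*There is a constant $C'$, depending only on $B$ and $C_0$, such that the following holds for $\nu\ge C'$. There exist centers $\xi_k\in\{\theta_i:i\in U_k\}$ and a positive vector $\beta$ for which the parameter $\theta^\circ$, equal to $\min(\xi_k,\log\beta)$ on $U_k$, satisfies*
$$
\frac1n\sum_k\sum_{i\in U_k}\|\theta_i-\xi_k\|\le4v,\qquad \bar d(\theta^\circ)\le\bar d(\theta)+C'v.
$$

*Proof.* By Markov's inequality, $U_k$ contains a sample at which both $J_i+t_i$ and $|U_k|^{-1}\sum_{l\in U_k}\|\theta_i-\theta_l\|$ are at most four times their averages over $U_k$. Let $\xi_k$ be its parameter. This gives the first assertion.

Call $i\in U_k$ *near* if $\|\theta_i-\xi_k\|\le1$. At least three quarters of $U_k$ are near, and near samples have $t_i\le4BC_0+1$. By Lemma 1(e), there is a constant $C_1$ such that, for large $\nu$, $\langle e^{\xi_k}\rangle\le C_1$ and $\min(a_i,\nu)\le C_1(1+J_i)$ for all near $i$. Define
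$$
b_i=C_1(1+J_i),\qquad \beta=4+\frac{4B}n\sum_{i\in V}b_iz_i,\qquad \xi_k^\circ=\min(\xi_k,\log\beta).
$$
Minkowski's inequality gives $\langle\beta^4\rangle\le C'$. By Lemma 1(c), $J_i(\xi_k^\circ)\le H$ for all $i$ and $k$, with a constant $H\ge4BC_0$. Call $i$ *good* if it is near and $J_i\le H$. At least half of each $U_k$ is good. Take $\nu>C_1(1+H)$.

Fix a good $i\in U_k$, and put $\Delta=\theta_i-\xi_k^\circ$ and $\omega=\xi_k-\xi_k^\circ\ge0$. Entrywise,
$$
|\Delta_+-\omega|\le|\theta_i-\xi_k|,\qquad \Delta_-\le|\theta_i-\xi_k|,\qquad e^{\xi_k^\circ}\omega=\beta\omega .
$$
Since $a$ is convex in $\vartheta$, we have $a\le b_i\le\nu$ along the segment from $\xi_k^\circ$ to $\theta_i$. On coordinates with $\Delta_j>0$, Lemma 1(d) gives $J'_j\ge e^{\xi^\circ_{kj}}/2-b_iz_{ij}$.

On the remaining coordinates $\alpha_j\le\beta_j$, and the upper bound in Lemma 1(d), restricted to them, has norm at most $C'$. For the term $\alpha\log(1+1/a)$, this follows from Hölder's inequality, which bounds the restricted norm of $\alpha$ by $a^{1/3}\langle\beta^4\rangle^{1/6}$. For the other terms it follows from the fourth-moment bounds on $\beta$ and $x_i$. Integrating along the segment gives
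$$
J_i(\theta_i)-J_i(\xi_k^\circ)\ge\langle(\beta/2-b_iz_i)\omega\rangle-C'\|\theta_i-\xi_k\|.
$$

If $i$ is not good, the left side is at least $-H\|\theta_i-\xi_k\|$. For every $i\in U_k$, Lemma 1(a) gives $S_i(\theta_i)-S_i(\xi_k^\circ)\ge-\langle\omega\rangle-\|\theta_i-\xi_k\|$. After summation over $U_k$, the coefficient of $\omega$ is at least
$$
|U_k|\beta/4-\sum_{i\in V}b_iz_i-|U_k|\ge0 .
$$
Summing over $k$ completes the proof. ∎

**Lemma 3.** *Assume Condition 1. For every $\eta>0$ there is $\delta>0$, depending only on $B$ and $\eta$, such that $r_k(\theta)\ge\rho_k-\eta$ whenever $\nu\ge1/\delta$ and $\theta$ $\delta$-shatters $V_k$.*

*Proof.* Here $o(1)$ refers to $\delta\to0$. Suppose that $\|\pi_i-q_i\|_1=\langle|p\pi_i-z_i|\rangle\le\delta$. The coordinates with $|p\pi_{ij}-z_{ij}|>\delta^{1/2}$ form a fraction at most $\delta^{1/2}$. Those with $z_{ij}<\delta^{1/4}$ form a fraction $o(1)$, because they have $x_{ij}\le\log(\delta+B\delta^{1/4})$. On all other coordinates,
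$$
\theta_{ij}-x_{ij}=\log a_i-\log\{N_i/(p\nu)\}+o(1).
$$
For two such samples, $\theta_i-\theta_l$ therefore equals $x_i-x_l$ plus a constant plus $o(1)$, outside a fraction $o(1)$ of the coordinates. By the fourth-moment bound, deleting that fraction changes the empirical variance of $x_i-x_l$ by $o(1)$. Hence $\|\theta_i-\theta_l\|\ge\|\tilde x_i-\tilde x_l\|-o(1)$. Edges meeting the exceptional samples have total weight at most $\delta n$ and contribute at most $C\delta$ to $\rho_k$. ∎

### A.3 The Two Phases

Assume Conditions 1 and 2. We use the standard Poincaré inequality
$$
\frac1{n_k}\sum_{i,l\in V_k}\|\theta_i-\theta_l\|\le\frac{2n\,r_k(\theta)}\phi. \tag{7}
$$
It holds for indicator functions by the definition of $\phi$, for real functions by integration over level sets, and for vectors by averaging over one-dimensional projections.

Let $\Omega=\{\theta:F(\theta)\le F(0)\}$ and $T=\max_k\bar t_k$. By Lemma 1(b) and (c),
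$$
\bar J+\mu r\le\kappa\min(T,L)+C\quad\text{on }\Omega. \tag{8}
$$
The competitor $\theta_i=\tilde x_i+L$ has $\bar d\le C$ and $r\le C$, so
$$
\inf F\le C(1+\mu). \tag{9}
$$
Let $P_k$ denote the fraction of samples in $V_k$ with a given property. Markov's inequality, (7), and Lemma 1(a) give
$$
P_k(t_i<\bar t_k/2)\le\frac{4Br_k}{\phi\bar t_k},\qquad
P_k(t_i\ge u,\ \|\pi_i-q_i\|_1>\delta)\le\frac{4B\bar J}{\delta^2\min(e^u-1,\nu)}. \tag{10}
$$
A parameter is *blockwise* if it is constant on each $V_k$. A *blockwise minimizer* minimizes $F$ among such parameters.

**Lemma 4.** *There is a constant $T_0$, depending only on $B$, such that the following hold, where $\theta$ is called low if $T\le T_0$.*

*(a) Every blockwise $\theta\in\Omega$ is low and has $\max_ia_i\le C$. Blockwise minimizers exist.*

*(b) If $\mu\phi\ge C$, every $\theta\in\Omega$ that is not low has $r\ge1/(2B)$ and $T\ge c\mu$.*

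*(c) If $\mu\phi\ge C$ and $\varepsilon\le\phi/32$, then for every low $\theta\in\Omega$ there is a blockwise $\theta^\circ$ with $F(\theta^\circ)\le F(\theta)-\frac\mu2\sum_kr_k(\theta)$.*

*Proof.* Take $\delta$ from Lemma 3 with $\eta=1/(2B)$. Let $\theta\in\Omega$ have $\bar t_k=T>T_0$. By (8), the second fraction in (10), with $u=T/2$, is at most $\delta/2$ when $T_0$ and $\nu$ are large. The first fraction is zero if $\theta$ is blockwise, and is at most $C/(\mu\phi)\le\delta/2$ under the hypothesis of (b). In either case $V_k$ is $\delta$-shattered, so $r_k\ge1/(2B)$. This is impossible for blockwise $\theta$. In case (b), it gives $T\ge c\mu$ by (8).

For blockwise $\theta\in\Omega$, each block now contains a sample with $J_i\le C$, so $a_i\le C$ by Lemma 1(e). The set of these $\theta$ is compact. Indeed, their entries are bounded above, and their differences are bounded because $G$ is connected. Their entries are then bounded below by Lemma 1(b), because every category is observed. This proves (a).

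For (c), put $r_0=\sum_kr_k(\theta)$. By (7) and (8), Lemma 2 applies to the blocks, with $v\le2r_0/\phi\le C/(\mu\phi)$. Truncation by a common vector does not increase distances. Passing to $\theta^\circ$ therefore raises the between-block part of $r$ by at most $4\varepsilon v$. Hence
$$
F(\theta^\circ)-F(\theta)\le Cv+4\mu\varepsilon v-\mu r_0\le-\mu r_0/2. \qquad ∎
$$

Let $\Omega_1=\{\theta\in\Omega:F(\theta)\le\inf F+1\}$. Under the hypotheses of Lemma 4(c), we obtain the following criterion.

(∗) *If every point of $\Omega_1$ is low, the global minimizers are exactly the blockwise minimizers.*

**Lemma 5.** *Let $\theta\in\Omega_1$ and $\bar t_k\ge u$, where $\sqrt L\le u\le L$. Outside a fraction $C/(\phi u)$ of $V_k$, we have $t_i\ge u/2$ and $\|\pi_i-q_i\|_1\le1/L$.*

*Proof.* If $\mu\ge1$, then $r\le C$ by (9), and (10) gives $P_k(t_i<u/2)\le C/(\phi u)$. If $\mu<1$, then (9) and Lemma 1(b) give $n^{-1}\sum_i(L-t_i)_+\le C$, so this fraction is at most $C/L$. By (8), the second bound in (10), at level $u/2$ and tolerance $1/L$, is at most $CL^3/(e^{\sqrt L/2}-1)\le C/L$. Since $\phi\le1$, the claim follows. ∎

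**Lemma 6.** *If a blockwise minimizer takes $K$ distinct values, then $\mu\chi\le C$. Conversely, under Condition 3, every blockwise minimizer takes $K$ distinct values when $\mu\chi\le c$.*

*Proof.* A blockwise minimizer $\theta$ lies in $\Omega$ and is low, so $\bar J+\bar t+\mu r\le C$.

Suppose that its values are distinct, and let $M$ be a large constant. Among the intervals $(M^m/\mu,M^{m+1}/\mu]$, $0\le m\le K^2$, one contains none of the numbers $w(V_k,V_{k'})/n$. Write it as $(h,Mh]$, so that $\mu h\ge1$. Join two blocks when $w(V_k,V_{k'})/n>Mh$, and form a coarser partition from the connected components.

Let $D$ be the largest distance between parameters in a common component. Edges inside components contribute at least $MhD$ to $r$, so $D\le C/M$. Lemma 2 thus applies to the coarser partition, with $v\le D$. Edges between components have total weight at most $K^2hn$, and passing to $\theta^\circ$ lengthens each by at most $2D$. Therefore
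$$
0\le F(\theta^\circ)-F(\theta)\le(C'+2K^2\mu h-M\mu h)D.
$$
Since $K\le B$, taking $M>C'+2B^2$ forces $D=0$. No blocks were joined, and so $\mu\chi\le K^2\mu h\le C$.

For the converse, suppose that blocks $k\ne k'$ share the value $\vartheta$. Let $s_k$ be the mean over $V_k$ of
$$
p\nabla d_i(\vartheta)=\alpha\{\psi(\alpha)-\psi(A)-\psi(\alpha+y_i)+\psi(A+N_i)\}.
$$
Optimality with respect to one block at a time gives $\|s_k-s_{k'}\|\le2B\mu\chi$.

We have $a\le C$. By Lemma 1(b) and $F(\theta)\le\kappa L+C$, some $i\in V_k$ has $\langle\vartheta_-I(y_i\ge1)\rangle\le C$. Hence the set $\mathcal I=\{j:|\vartheta_j|\le M\}$ omits a fraction at most $C/M+B/L^4$ of the coordinates. On $\mathcal I$, for every sample,
$$
\psi(\alpha_j+y_{ij})-\psi(A+N_i)=\log\frac{1+y_{ij}}{N_i}+O_M\Big(\frac1{1+y_{ij}}+\frac1\nu\Big).
$$
By Condition 1, the norm of the error tends to zero uniformly as $\nu\to\infty$, and $\langle(m_k-m_{k'})^4\rangle\le C$. Taking first $M$ and then $\nu$ large, Condition 3 gives $\|s_k-s_{k'}\|\ge e^{-M}/(2B)$. Thus $\mu\chi>c$. ∎

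### A.4 Proofs of Theorems 1–3

*Proof of Theorem 1.* Here blockwise means constant. By Lemmas 4(a) and 1(b), the minimum $F_0$ over constant parameters is attained, and $F_0\ge\kappa L-C$. Set
$$
\mu_c=\sup_{\theta\text{ nonconstant}}\frac{F_0-\bar d(\theta)}{r(\theta)}.
$$
The competitor in (9) gives $\mu_c\ge cL$. If $\mu\phi\ge C$, Lemma 4(c) shows that a nonconstant $\theta$ with $F(\theta)\le F_0$ cannot be low. Lemma 4(b) and (8) then give $\mu\le CL$. Since $1/\phi\le L$, we obtain $\mu_c\le CL$. Part (a) follows from the definition of $\mu_c$ and Lemma 4(a).

For the remaining assertions, it suffices to consider a nonconstant $\theta\in\Omega_1$ with $F(\theta)\le F_0$. If $\bar t<L/2$, then Lemma 1(b) and (9) give $\mu\ge cL$. Since $\phi L$ exceeds a large constant, Lemma 4 applies. Thus $\theta$ is not low, and $\bar t\ge c\mu$. In either case $\bar t\ge cL$, and Lemma 5 with $u=cL$ completes the proof. ∎

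*Proof of Theorem 2.* The minimizer is blockwise with respect to its own clusters, and hence low. Lemma 1(b) and (9) give $\kappa L-C\le C(1+\mu)$, so $\mu\ge cL$. Lemma 6 gives $\mu\chi\le C$. ∎

*Proof of Theorem 3.* In (a)–(c), blockwise minimizers have distinct values by Lemma 6.

(a) For $\mu\ge CL$, Lemma 4(b) and (8) show that all of $\Omega$ is low. Apply (∗).

(b) Take $\mu$ so large that points of $\Omega$ which are not low have $T>T_0+1$. A blockwise minimizer then has a neighborhood in which every point is low or outside $\Omega$. By Lemma 4(c), it is a local minimizer.

(c) Feasible points have $T\le\log(1+\bar a)$, so those in $\Omega$ are low by Lemma 4(b). Blockwise minimizers are feasible by Lemma 4(a). The claim follows from Lemma 4(c).

(d) Put $\nu_i=N_i/p$. DMNet++ replaces $d_i$ by $\nu_i\{\log\langle e^{\theta_i}\rangle-\langle z_i\theta_i\rangle\}$, up to a constant. The objective is coercive modulo a common additive constant, since $G$ is connected and every category is observed. Minimizers therefore exist. Centering each $\theta_i$ preserves the loss and does not increase the penalty, so a zero-sum normalization does not affect the argument.

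At a minimizer,
$$
\nu_i(z_i-p\pi_i)=\mu\sum_lw_{il}e_{il}, \tag{11}
$$
where $e_{il}=-e_{li}$, $\|e_{il}\|\le1$, and $\langle e_{il}(\theta_i-\theta_l)\rangle=\|\theta_i-\theta_l\|$. Let $\xi$ be the $\nu_i$-weighted mean of the $\theta_i$ over $V_k$. Convexity of $\log\langle e^\vartheta\rangle$ gives $\sum_{i\in V_k}\nu_i\langle p\pi_i(\theta_i-\xi)\rangle\ge0$. Pair (11) with $\theta_i-\xi$, sum over $V_k$, and use (7) to obtain
$$
\mu nr_k\le(C\nu+\mu\varepsilon)\sum_{i\in V_k}\|\theta_i-\xi\|\le2B^2(C\nu+\mu\varepsilon)nr_k.
$$
For $\mu\ge C\nu$ and $\varepsilon\le c$, this forces $r_k=0$. Summing (11) over $V_k$ then gives $\|\bar z_k-p\pi_i\|\le B\mu\chi/\nu$ for $i\in V_k$. By Condition 3, the block values are distinct when $\mu\chi\le c\nu$. ∎

### A.5 Proof of Theorem 4

Note that $cL\le\mu^*\le CL$. The lower bound uses the level-set decomposition familiar from total variation minimization (Chambolle and Darbon, 2009).

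(a) Suppose that $\theta\in\Omega_1$ is not low. Then $1/(2B)\le r\le C$ by Lemma 4(b) and (9). By Lemmas 5 and 3, $r_k\ge\rho_k-o(1)$ for every block with $\bar t_k\ge\sqrt L$. Since the level is 1-Lipschitz, the between-block edges contribute to $nr$ at least
$$
\sum_{k<k'}w(V_k,V_{k'})|\bar t_k-\bar t_{k'}|-\varepsilon\sum_k\sum_{i\in V_k}|t_i-\bar t_k|.
$$
The subtracted term is $o(n)$ by (7). Let $W_u$ be the union of the blocks with $\bar t_k>u$. The first term equals $\int_0^\infty w(W_u,V\setminus W_u)\,du$. Consequently,
$$
nr\ge\frac1L\int_{\sqrt L}^LQ(W_u)\,du-o(n)\ge\frac\kappa{\mu^*}\int_{\sqrt L}^L|W_u|\,du-o(n).
$$
On the other hand, Lemma 1(b) and Jensen's inequality give
$$
n\bar d\ge\kappa\sum_kn_k(L-\bar t_k)_+-Cn\ge\kappa nL-\kappa\int_{\sqrt L}^L|W_u|\,du-o(nL).
$$
Combining the two bounds,
$$
F(\theta)\ge\kappa L+(\mu-\mu^*)r-o(L)\ge\kappa L+c\eta L-o(L)>F(0),
$$
a contradiction. Now apply (∗).

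(b) Let $W$ attain the maximum in (3). The competitor equal to $\tilde x_i+L$ on $W$ and to $0$ elsewhere has $\bar d\le\kappa L(1-|W|/n)+C$ and $r\le Q(W)/n+C\varepsilon$. Hence
$$
\inf F\le\kappa L-\eta\kappa L/B+o(L).
$$
By Lemma 1(b), every $\theta$ with $F(\theta)\le\inf F+1$ belongs to $\Omega_1$ and has $\bar t\ge\eta L/(2B)$. Apply Lemma 5 to a block with the largest $\bar t_k$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Conditions 1 and 2 hold with $K=1$ and some fixed $B$. Theorems 1 and 4 give the formula for $\lambda_c$ and the assertion for $\lambda>\lambda_c$. Let $\lambda<\lambda_c$. Eventually $\delta<1/n$ in Theorem 1, so near-minimizers have $a_i\ge\nu^c$ and $\|\pi_i-q_i\|_1=o(1)$ for every $i$.

Suppose that a minimizer exists. Fix a sample and put $\zeta=N/(A+N)$, so that $A\zeta\ge\nu^c/2$. Optimality and Lemma 1(a) give $|J_j'|=O(1+\mu)=O(L)$. By (6), $\|\pi-q\|_1=O\{L/(A\zeta)\}$. The derivative of $pJ$ in the direction $(1,\dots,1)$ is therefore
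$$
A\,\mathrm{KL}(\pi\|\pi')=O(A\zeta^2\|\pi-q\|_1^2)=O(L^2/A)=o(\zeta).
$$
Since $g'(u)\sim-1/(2u^2)$, the derivative in (4) equals $-\{1/2+o(1)\}y/(u+y)$, uniformly in $y$ as $u\to\infty$. Also $y_j/(\alpha_j+y_j)=\{1+o(1)\}\zeta$. The derivative of $pS$ in the same direction is thus $-\{(p-1)/2+o(1)\}\zeta$. Adding a small positive constant to all entries of $\theta$ reduces every loss and preserves the penalty, a contradiction.

A minimizing sequence therefore has no convergent subsequence. Its differences $\theta_i-\theta_l$ are bounded, its precisions are bounded below, and its proportions eventually stay in a compact subset of the open simplex. So all precisions diverge, and the DM losses approach the multinomial losses.

Every value of the DMNet++ objective is a limit of values of the DMNet objective under common shifts, and centering the $\theta_i$ does not increase $r$. Hence every limit of the proportions is optimal for DMNet++. The optimal proportions are unique, since the multinomial loss is strictly convex modulo constants. They are distinct because they lie within $o(1)$ of the $q_i$. ∎

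*Proof of Corollary 2.* By the definition of $\tau$, blockwise minimizers have two distinct values if $\mu\chi<\tau$, and can have two distinct values only if $\mu\chi\le\tau$. Lemma 6 gives $c\le\tau\le C$. If $\chi\mu^*\le(1-\eta)\tau$, take $\mu=(1+\eta)\mu^*$ and apply Theorem 4(a). If $\chi\mu^*\ge(1+\eta)\tau$, a global minimizer with clusters $V_1,V_2$ would require $\mu\le\mu^*/(1+\eta)$. By Theorem 4(b) and Lemma 3, it would have $r_k>0$ for some $k$, a contradiction. ∎

### A.7 Proof of Proposition 1

Here constants depend only on $B_0$. A DM vector is distributed as independent negative binomial variables $Y_j$, with shapes $\alpha_j$ and means $N\alpha_j/\alpha^+$, conditioned on $\sum_jY_j=N$. The sum over any set of at least $p/3$ coordinates is negative binomial, with shape of order $p$ and standard deviation of order $\nu\sqrt p$. By Stirling's formula, its point masses are at most $C/(\nu\sqrt p)$, whereas $P(\sum_jY_j=N)\ge c/(\nu\sqrt p)$. Thus the law of either half of the coordinates has density at most $C$ with respect to the independent law.

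Under the independent law, $Y_j/\nu$ has bounded moments of every order, and $P(1+Y_j\le u\nu)\le Cu^{1/B_0}$ for $u\le1$. Hence $z_{ij}$ and $x_{ij}$ have bounded moments of every order. All weak limits of $Y_j/\nu$ are nondegenerate gamma laws, so $\operatorname{Var}(x_{ij})\ge c$ and $E|z_{ij}-z_{lj}|\ge c$ for $i\ne l$.

Apply Rosenthal's inequality to the averages, over each half, of
$$
z_{ij}^4+x_{ij}^4,\qquad |z_{ij}-z_{lj}|,\qquad x_{ij}-x_{lj},\qquad (x_{ij}-x_{lj})^2.
$$
A fixed deviation from the mean has probability $O(p^{-m})$ for every $m$, and the density bound transfers this estimate to the DM law. A union bound gives $\langle z_i^4+x_i^4\rangle\le C$, $\|q_i-q_l\|_1\ge c$, and $\|\tilde x_i-\tilde x_l\|\ge c$ for all $i\ne l$. The probability that some category is never observed is at most $p(C\nu^{-1/B_0})^n\to0$. This verifies Conditions 1 and 2.

Finally, $E\bar z_k=p\alpha^{(k)}/\alpha^+$. Let $\varpi_i$ be the latent Dirichlet proportions of sample $i$. Then $\log\{(1+y_{ij})/(N_i\varpi_{ij})\}$ tends to zero in probability and has bounded second moment, uniformly in $i$ and $j$. Hence $Em_k=\psi(\alpha^{(k)})-\psi(\alpha^+)+o(1)$ entrywise. Both families of means are separated by a constant, and the mean squared deviations of $\bar z_k$ and $m_k$ in $\|\cdot\|$ are $O(1/n)$. Condition 3 follows from Chebyshev's inequality. ∎
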